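# Deterministic Submodular Maximization and Pruning Need Superlinearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the randomness in fast submodular maximization cannot be removed. Every deterministic $(1-1/e-\epsilon)$-approximation for a monotone submodular function under a cardinality constraint makes $\Omega(n/\sqrt\epsilon)$ value queries on a ground set of size $n$, for all sufficiently large $n$. The randomized stochastic greedy algorithm makes only $O(n\log(1/\epsilon))$. For the ratio $1-1/e$ with budget $k$, deterministic algorithms need $\Omega(n\sqrt k)$ queries when $n$ is large, and $\Omega(n^{13/12})$ for the worst $k$. The bound already holds for pruning: a deterministic method that preserves a $(1-1/e-\epsilon)$-approximate solution pays $\Omega(1/\sqrt\epsilon)$ queries per element that it removes. Queries may be adaptive and of any size, and memory and computation are unrestricted. For algorithms that only evaluate marginal gains on one growing solution, we obtain the tight bound $\Omega(n/\epsilon)$.

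## 1 Introduction

Summarization selects a few representative items from a large collection of sentences, images or training examples. Its objective should give little credit to an item that repeats what has already been chosen, and submodular functions are the standard model for this. A function $f:2^V\to\mathbb R_+$ on a ground set $V$ of size $n$ is submodular if the marginal gain $f(v|S)=f(S+v)-f(S)$ satisfies
$$f(v|S)\ge f(v|T)\qquad\text{whenever }S\subseteq T\text{ and }v\notin T .$$
All objectives in this paper are also monotone and have $f(\emptyset)=0$. Given a budget $k$, the task is to approximate
$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k}f(S).\tag{1}$$
The cost of an algorithm is the number of sets on which it queries the value of $f$.

The greedy algorithm attains the ratio $1-1/e$ with $O(nk)$ queries [1], and no better constant is possible with polynomially many queries [2]. On large data the factor $k$ is expensive, and the fastest alternatives use sampling. Stochastic greedy [3, 4] examines a random subset of $V$ in each step. It attains $1-1/e-\epsilon$ in expectation with $O(n\log(1/\epsilon))$ queries. The submodular sparsification method of Zhou, Ouyang, Chang, Bilmes and Guestrin [5] compares every element with a few random probes and prunes a constant fraction of $V$ per iteration, so that greedy can run on a much smaller set.

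The best deterministic algorithms need $O(n/\epsilon)$ queries [6, 7], which is exponentially worse in the accuracy. We ask whether a deterministic method can match sampling, or at least cheaply remove half of the ground set while keeping the greedy guarantee. It can do neither.

### 1.1 Main Contribution

Our main result (Theorem 2) concerns deterministic procedures that remove at least $r$ elements of $V$, where $r$ is at least a constant times $k^6$. If the remaining elements always contain a solution of value $(1-1/e-1/k)\mathrm{OPT}$, then the procedure makes $\Omega(r\sqrt k)$ queries. A maximization algorithm is the special case $r=n-k$. The worst-case query bounds for (1), for large $n$, are now as follows.

| Ratio | Randomized upper bound | Deterministic upper bound | Previous lower bound | Our deterministic lower bound |
|---|---|---|---|---|
| $1-1/e-\epsilon$ | $O(n\log(1/\epsilon))$ | $O(n/\epsilon)$ | at most linear in $n$ | $\Omega(n/\sqrt\epsilon)$ |
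| $1-1/e$ | $O(n\log k)$ | $O(nk)$ | at most linear in $n$ | $\Omega(n\sqrt k)$ |

The deterministic cost per element is therefore $(1/\epsilon)^{\Theta(1)}$. To our knowledge, these are the first superlinear query lower bounds for (1) at any ratio up to $1-1/e$. Balkanski, DiSilvio, Kuhnle and Peng [8] asked whether $1-1/e$ can be attained with $O(n)$ queries under a matroid constraint. For deterministic algorithms the answer is no, even for uniform matroids and even with $n\,\mathrm{polylog}\,n$ queries.

We do not determine the exact exponent of $1/\epsilon$, which lies in $[1/2,1]$. Theorem 3 shows that it equals $1$ for a restricted class containing greedy, lazy greedy and threshold greedy.

The proof uses an adversary that reports marginal gains slightly below those needed in the analysis of greedy. The answers must remain consistent with a submodular function whose optimum is $1$, although the algorithm may query every element many times and may put $\Theta(k)$ new elements in one query. We record the answers in a "query graph" and show that an optimal set can be planted in this graph after the algorithm has stopped (Theorem 1).

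### 1.2 Related Work

Lazy greedy [9] saves queries in practice but not in the worst case. Threshold greedy [10] makes $O((n/\epsilon)\log(n/\epsilon))$ queries. Li, Feldman, Kazemi and Karbasi [6] and Kuhnle [7] removed the logarithm by first estimating OPT. For general matroids, Terao [11] obtains nearly linear query complexity for every fixed $\epsilon$.

Pruning methods reduce $V$ before optimization. The guarantee in [5] has an additive loss that depends on how well a small set dominates a graph of pairwise marginal gains. Kuhnle [12] studies the requirement used here, that the pruned set contain a good solution, and shows that $1-1/e$ is the best possible factor for monotone objectives. We bound the cost of approaching that factor.

Lower bounds for constant ratios were $\Omega(n/k)$ [6, 7] and $\Omega(n/\log n)$ for $k=\Theta(n)$ [6], until Peng and Rubinstein [13] proved $\tilde\Omega(n)$. A polynomial dependence on $1/\epsilon$ is known to be necessary for adaptive rounds [14] and for streaming passes with small memory [15]. These resources differ from the total number of queries: stochastic greedy uses $k$ adaptive rounds but few queries.

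Our construction uses two earlier ideas. The planted function is a perturbation of $1-(1-1/k)^{|X\setminus H|}(1-|X\cap H|/k)$, a hard instance of the type introduced by Nemhauser and Wolsey [2]. The adversary is a resisting oracle in the sense of Nemirovski and Yudin [16]. Its division into rounds, each touching a constant fraction of $V$, is inspired by the deterministic lower bound of Woodworth and Srebro [17] for finite sums of convex functions.

## 2 Query Graph

Let $J$ be a sufficiently large absolute integer constant, and let $k$ be sufficiently large in terms of $J$. In Section 2, Sections 3.1–3.2, the proofs of Propositions 1–2 and Appendix A.1, the notation $O(\cdot)$ hides only constants independent of $J$, $k$ and $n$. Write $t^+=\max\{t,0\}$, and set
$$\eta=\frac1J,\qquad \lambda=\frac{10}{k^2},\qquad m=\lceil\sqrt{Jk}\,\rceil,\qquad K=304k,\qquad w_i=\frac{2(m+1-i)^+}{m(m+1)}\quad(i\ge1).$$
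Then $m\ge J$, $k/m^2\le\eta$ and $\sum_i w_i=1$.

For a set function $F$, let $\partial_aF(X)=F(X+a)-F(X)$. Whenever we write $\partial_a\partial_bF(X)$, the elements $a,b$ are distinct and outside $X$. Submodularity of $F$ is equivalent to $\partial_a\partial_bF\le0$ everywhere.

**Definition 1.** A *query graph* consists of a linear order $\prec$ on $V$, a simple undirected graph on $V$ with neighborhoods $N(v)$, and a label $z(u,v)\in\{0,1\}$ for every pair $u\prec v$.

For $X\subseteq V$ and $v\in V$, the *list of $v$ in $X$* is the sequence $u_1\succ u_2\succ\cdots$ of the elements of $X\setminus N(v)$ that precede $v$. Define
$$p_v(X)=\frac{|X\cap N(v)|}{J},\qquad y_v(X)=\sum_i w_i\,z(u_i,v)\in[0,1].$$
The *penalty* of $X$ is
$$P(X)=\sum_{v\in X}\Big[p_v(X)+y_v(X)\big(1-p_v(X)\big)^+\Big].\tag{2}$$

Intuitively, $v$ is penalized when its $m$ nearest predecessors in $X$ give it label $1$. If $v$ has at least $J$ neighbors in $X$, its term is at least $1$ and does not depend on the labels. This lets the adversary answer a query containing many new elements without committing to their labels. The window of length $m$ makes $y_v$ vary slowly.

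**Lemma 1.** Inserting one entry into a list changes $\sum_iw_iz(u_i,v)$ by at most $2/m$. Moreover, $|\partial_ay_v|\le 2/m$ and $|\partial_a\partial_by_v|\le 2/m^2$.

*Proof.* Let the list have labels $z_1,z_2,\dots$, padded with zeros. Inserting label $z$ at position $i$ changes the sum by
$$w_iz-\sum_{j\ge i}(w_j-w_{j+1})z_j .$$
Since $w$ is nonnegative and nonincreasing, this lies in $[-w_i,w_i]$. That proves the first two claims.

The second difference is zero unless both $a$ and $b$ enter the list, say with $a$ in front of $b$. The presence of $a$ shifts by one every weight in the above expression for inserting $b$. Up to sign, $\partial_a\partial_by_v$ is therefore the same expression with weights $w'_j=w_j-w_{j+1}$. These are nonnegative, nonincreasing and at most $2/m^2$. ∎

We also need a cutoff for large sets. Let $\hat\phi$ vanish on $[0,1]$, with $\hat\phi''(t)=(t-1)^2(2-t)^2/10$ on $[1,2]$ and $\hat\phi''=0$ elsewhere. This function is convex and $C^3$, satisfies $|\hat\phi''|,|\hat\phi'''|\le1/20$, and has slope $1/300$ on $[2,\infty)$. Put $\phi(j)=\hat\phi(j/k)$. Then $\phi(j)=0$ for $j\le k$, and $\phi(j)\ge1$ for $j\ge302k$.

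**Definition 2.** The *answer function* of a query graph is
$$g(X)=1-\big(1-\phi(|X|)\big)^+\Big(1-\frac1k\Big)^{|X|}\exp\Big(\lambda\big(P(X)-\tfrac12|X|\big)\Big).\tag{3}$$

## 3 Deterministic Sparsification

In this section we show when $g$ can conceal an optimal set. We then construct a query graph against any deterministic algorithm and analyze it.

### 3.1 Hiding an Optimal Set

**Definition 3.** A set $H$ of $k$ elements is *hidden* in a query graph if:

- (H1) its elements are the last $k$ in the order $\prec$;
- (H2) no two of its elements are adjacent or have a common neighbor;
- (H3) $\sum_{o\in H}z(u,o)\le k/4$ for every $u\notin H$.

**Theorem 1.** If $H$ is hidden in a query graph, then there is a monotone submodular function $f:2^V\to[0,1]$ with $f(\emptyset)=0$ and $f(H)=1$ such that $f(X)=g(X)$ whenever $|X\cap H|\le1$ or $|X|>K$.

The proof is in Appendix A.1. In (3), a penalty of $1/2$ per element is neutral. By (H3), the average element of $H$ has a penalty of at most about $1/4$ in every context. Individual elements of $H$ may thus look poor whenever they are queried, while their marginal gains still sum to enough for $f(H)=1$.

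### 3.2 The Adversary

Fix $r\le n$, the number of elements that the algorithm promises to remove. The adversary plays $L=\lfloor k/(40m)\rfloor$ rounds of $\lfloor r/(10J)\rfloor$ queries each, for a total of
$$Q=L\lfloor r/(10J)\rfloor .$$
It maintains a graph, an ordered set of *heavy* elements, and a set $D_i$ for each round $i$. Elements that are not heavy are *light*. Initially there are no edges, every element is light, and every $D_i$ is empty.

**Algorithm 1: Answering a query $X$ in round $i$**

1. If $|X|>K$, answer $1$ and skip the remaining steps.
2. Let $U$ be the set of light elements of $X$. Join every two elements of $U$ by an edge.
3. If $|U|\le J$, add $U$ to $D_i$.
4. Answer $g(X)$, computed in any completion (defined below).
5. Make heavy every light element that has now occurred in $\lceil k^{3/2}\rceil$ queries of size at most $K$. Append each such $v$ to the order, give it level $\ell(v)=i$, and add it to $D_i$.

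Given a set $H$ of $k$ light elements, a *completion* of the current state is the following query graph. It has the current edges. Its order lists the heavy elements first, in their recorded order, then the light elements outside $H$, and then $H$. Light elements receive level $L+1$. We set $D_{L+1}=V\setminus H$ and
$$z(u,v)=\mathbf 1\big[v\in D_{\ell(u)}\big].\tag{4}$$

### 3.3 Analysis of the Adversary

We first check that later queries cannot change an answer.

**Lemma 2.** The value $g(X)$ in Step 4 is the same in every completion of the current state or of any later state.

*Proof.* Edges are only added between light elements, and Step 2 joins all light pairs in $X$. The graph induced on $X$ is therefore final. Every nonadjacent pair in $X$ contains a heavy element, so its relative order is final and its earlier element is heavy. Hence $p_v(X)$ and the list of $v$ in $X$ are determined for every $v\in X$.

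It remains to determine $z(u,v)$ for $u$ in the list of $v$. If $\ell(u)<i$, then $D_{\ell(u)}$ is final. If $\ell(u)=i$, there are three cases.

- If $v$ is heavy, it has level $i$, so $v\in D_i$.
- If $v$ is light and $|U|\le J$, then $v\in D_i$ by Step 3.
- If $v$ is light and $|U|>J$, then $p_v(X)\ge1$, and the term of $v$ in (2) does not involve any label. ∎

Next we find a hidden set among the removed elements.

**Proposition 1.** Suppose that $r/k^6$ exceeds a sufficiently large constant. After at most $Q$ queries, every set $Y\subseteq V$ with $|Y|\ge r$ contains a set $H$ of $k$ light elements that is hidden in its completion.

*Proof.* Since $Q\le r\sqrt k/(400J^{3/2})$, at most $QK/k^{3/2}\le r/100$ elements are heavy. Step 3 adds at most $J$ elements per query, so $|D_i|\le 0.11r$ for each $i\le L$.

An element gains edges in at most $\lceil k^{3/2}\rceil$ queries, each of size at most $K$. All degrees are therefore $O(k^{5/2})$, and each ball of radius two has $O(k^5)$ elements.

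Choose the elements of $H$ one at a time. Each is uniform among the light elements of $Y$ at distance at least three from all earlier choices. At least $0.99r-O(k^6)\ge0.98r$ candidates are always available. Conditioned on the past, each choice lies in a given $D_i$, $i\le L$, with probability at most $1/8$. By comparison with a binomial variable and Hoeffding's inequality,
$$\Pr\big[|H\cap D_i|>k/4\big]\le e^{-k/32}.$$
As $L\le k$, some outcome has $|H\cap D_i|\le k/4$ for all $i\le L$. Also $H\cap D_{L+1}=\emptyset$, so (4) gives (H3). Properties (H1) and (H2) hold by construction. ∎

Each level lets only about $m$ elements of a solution escape the penalty. This is too few to reach $1-1/e$.

**Proposition 2.** In a completion, every $X\subseteq V\setminus H$ with $|X|=k$ has $g(X)<1-1/e-1/k$.

*Proof.* Levels are intervals of $\prec$, and every $v\notin H$ belongs to $D_{\ell(v)}$. Suppose that $v\in X$ is preceded by at least $m+J$ elements of $X$ of its own level.

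If $p_v(X)\ge1$, the term of $v$ in (2) is at least $1$. Otherwise the first $m$ entries of its list have level $\ell(v)$. Then $y_v(X)=1$ and the term equals $1$. All terms are nonnegative, so
$$P(X)\ge k-(L+1)(m+J)\ge k-k/20-2m\ge0.9k .$$
Since $\phi(k)=0$, for large $k$ we obtain
$$1-g(X)\ge\Big(1-\frac1k\Big)^ke^{4/k}\ge\frac1e\Big(1-\frac1k\Big)\Big(1+\frac4k\Big)>\frac1e+\frac1k.\qquad∎$$

Combining these facts with Theorem 1 gives the main result.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for all $k\ge1/c$ and $k^6/c\le r\le n$. Suppose that a deterministic algorithm, on every monotone submodular $f$ with $f(\emptyset)=0$, returns a set $V'\subseteq V$ with $|V\setminus V'|\ge r$ and
$$\max_{S\subseteq V',\ |S|\le k}f(S)\ \ge\ \Big(1-\frac1e-\frac1k\Big)\mathrm{OPT}.$$
Then it makes more than $c\,r\sqrt k$ queries on some $f$.

*Proof.* For small enough $c$, all the preceding results apply and $Q\ge cr\sqrt k$. Suppose the algorithm never makes more than $Q$ queries. Answer its queries by Algorithm 1, giving at most $Q$ answers. If it halts and removes at least $r$ elements, let $Y$ be the removed set. Otherwise let $Y=V$.

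Choose $H\subseteq Y$ by Proposition 1, and then $f$ by Theorem 1. The elements of $H$ were light throughout and are pairwise nonadjacent. By Step 2, no query of size at most $K$ contained two of them. By Lemma 2 and Theorem 1, $f$ agrees with every answer.

The simulated execution is thus the execution on the valid input $f$. So the algorithm did halt and remove at least $r$ elements, and $V'\cap H=\emptyset$. By Proposition 2 and monotonicity, every feasible subset of $V'$ has value below $1-1/e-1/k$. But $\mathrm{OPT}=f(H)=1$, a contradiction. ∎

**Corollary 1.** There is an absolute constant $C$ such that every deterministic algorithm for (1) obeys the following worst-case bounds.

1. The ratio $1-1/e-\epsilon$ requires $\Omega(n/\sqrt\epsilon)$ queries, for $\epsilon\le1/C$ and $n\ge C\epsilon^{-6}$.
2. The ratio $1-1/e$ requires $\Omega(n\sqrt k)$ queries, for $k\ge C$ and $n\ge Ck^6$. For the worst $k$ this is $\Omega(n^{13/12})$.
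3. An algorithm that always makes at most $pn$ queries, for a constant $p\ge1$, has ratio at most $1-1/e-\Omega(1/p^2)$.

*Proof.* Apply Theorem 2 with $r=n-k$, taking $V'$ to be the returned solution. For the first claim take $k=\lfloor1/\epsilon\rfloor$. For the last part of the second take $k=\Theta(n^{1/6})$. For the third take $k=\lceil(2p/c)^2\rceil$ and $n$ large. ∎

**Remarks:** With $r=n/2$, Theorem 2 shows that a single deterministic halving of the ground set costs $\Omega(n/\sqrt\epsilon)$ queries, even if the remaining half is afterwards optimized exactly.

The randomized bound $O(n\log k)$ in Section 1.1 follows from the analysis of [3]. With $\lceil(n/k)\ln(1/\delta)\rceil$ samples per step, that analysis gives the expected ratio $1-(1-(1-\delta)/k)^k$. This is at least $1-1/e$ for $\delta=1/(4k)$.

Our hard instances have $k\approx1/\epsilon$. We do not claim the same bound when $k$ is promised to be much larger than $1/\epsilon$.

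### 3.4 A Tight Bound for Incremental Algorithms

Call an algorithm *incremental* if it builds its output $\emptyset=S_0\subset S_1\subset\dots\subset S_k$ one element at a time and, while holding $S_j$, queries only $S_j$ and sets of the form $S_j+v$. It may be told OPT up to a constant factor. Greedy, lazy greedy and the threshold phase of [6] are incremental. For this class their query bounds are optimal.

**Theorem 3.** For sufficiently large $k$ and $n\ge5k$, every deterministic incremental algorithm with ratio $1-1/e-1/k$ makes $\Omega(nk)$ queries in the worst case. In particular, the ratio $1-1/e-\epsilon$ requires $\Omega(n/\epsilon)$ queries in this class.

The proof is in Appendix A.2. Whether the same bound holds for all deterministic algorithms remains open.

## Appendix

### A.1 Proof of Theorem 1

For $X\subseteq V$, write
$$S=X\setminus H,\qquad T=X\cap H,\qquad s=|S|,\qquad t=|T|,\qquad\tau=1-t/k .$$
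We define $f=1-ABZ$ for three set functions $A$, $B$ and $Z$.

The first factor carries the penalties. Put $\alpha=-\ln(1-1/k)+\lambda/2$ and $\chi_v(X)=\min\{p_v(X),1\}-\mathbf 1[v\notin H]$. Let
$$A(X)=e^{-x(X)},\qquad x(X)=\alpha s+\lambda\Big[\sum_{v\in X}y_v(S)\chi_v(X)-\sum_{v\in S}p_v(S)\Big].$$

The second factor plants $H$. For $o\in H$ put
$$\xi_o(S)=\tfrac12-y_o(S)-2p_o(S),\qquad\pi_o(S)=(k-1)\big(1-e^{-\lambda\xi_o(S)}\big),$$
and let
$$B(X)=\tau-\frac1k\sum_{o\in H}\big(\mathbf 1[o\in T]-\zeta_t\big)\pi_o(S),\qquad\zeta_t=\frac{t(t-1)}{k(k-1)} .$$

The third factor is the cutoff. With $\Delta\phi(s)=\phi(s+1)-\phi(s)$, let
$$Z(X)=\big(1-\phi(s)-t\,\Delta\phi(s)\big)^+ .$$

**Values of $f$.** If $t\le1$, then $Z(X)=(1-\phi(|X|))^+$. If $T=\emptyset$, then $x(X)=\alpha|X|-\lambda P(X)$ and $B(X)=1$, so $f(X)=g(X)$. In particular, $f(\emptyset)=0$.

Now let $T=\{o\}$. By (H1), $y_v(X)=y_v(S)$ for every $v\in X$. Also $\sum_{v\in X}p_v(X)=\sum_{v\in S}p_v(S)+2p_o(S)$. Substituting in (2) gives
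$$\alpha|X|-\lambda P(X)=x(X)+\alpha-\lambda\big(y_o(S)+2p_o(S)\big)=x(X)-\ln(1-1/k)+\lambda\xi_o(S).$$
Since $B(X)=1-(1+\pi_o(S))/k=(1-1/k)e^{-\lambda\xi_o(S)}$, we again have $f(X)=g(X)$.

If $T=H$, then $B(X)=0$, so $f(H)=1$. If $|X|\ge K-1$, then $s\ge302k$, so $Z(X)=0$ and $f(X)=g(X)=1$.

It remains to show that $ABZ$ is nonnegative and nonincreasing and has nonnegative second differences. Since it vanishes on all sets of size at least $K-1$, **we may assume below that every set involved has size at most $K$.** We use the discrete product rule
$$\begin{aligned}\partial_a\partial_b(FG)(X)={}&F(X)\,\partial_a\partial_bG(X)+\partial_aF(X)\,\partial_bG(X+a)\\&+\partial_bF(X)\,\partial_aG(X+b)+\partial_a\partial_bF(X)\,G(X+a+b).\end{aligned}\tag{5}$$

**Lemma 3.** The exponent $x$ satisfies:

1. $\partial_ax=(1+O(\eta))/k$ for $a\notin H$, and $0\le\partial_ax\le O(\eta/k)$ for $a\in H$.
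2. $\partial_a\partial_bx\le O(\eta/k^2)$ for all $a,b$, and $\partial_a\partial_bx\le0$ for $a,b\in H$.

*Proof.* Regard $y_v(S)$ as a function of $X$, and put $\psi_v(X)=y_v(S)\chi_v(X)$. This does not depend on whether $v\in X$. We have $|\chi_v|\le1$ and $0\le\partial_a\chi_v\le\eta$. We also have $\partial_a\partial_b\chi_v\le0$, because $\chi_v$ is a concave function of $|X\cap N(v)|$. By Lemma 1, $|\partial_a\psi_v|=O(\eta)$.

Adding one element therefore changes the bracket in the definition of $x$ by $O(1+\eta K)=O(\eta k)$. If $a\in H$, the change is nonnegative: $S$ is unchanged, no $\chi_v$ decreases, and $\psi_a\ge0$. Since $\alpha=1/k+O(1/k^2)$, this proves the first claim.

For the second claim, $\alpha s$ has zero second differences. The sum $\sum_{v\in S}p_v(S)$ is $2\eta$ times the number of edges inside $S$, so its negative has nonpositive second differences. What remains is $\lambda$ times
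$$\partial_b\psi_a(X)+\partial_a\psi_b(X)+\sum_{v\in X}\partial_a\partial_b\psi_v(X).\tag{6}$$
The first two terms of (6) are $O(\eta)$. Expand each summand by (5) with $F=y_v$ and $G=\chi_v$. The first term of the expansion is nonpositive. Call the sum of the other three the *remainder* of $v$.

*Elements $v\in S$.* If $p_v(X)\ge1$, then $\chi_v$ vanishes on all supersets of $X$, and the remainder is zero. Otherwise $v$ has fewer than $J$ neighbors in $X$. Its remainder is then zero unless $a$ or $b$, when added to $S$, enters one of the first $m$ positions of its list. That requires $v$ to be among the first $m+J$ elements of $S$ after $a$ or after $b$. There are at most $4m$ such $v$. By Lemma 1, each has remainder $O(\eta/m+1/m^2)=O(\eta/m)$. Their total is $O(\eta)$.

*Elements $v\in T$.* The two middle terms of (5) vanish unless $v$ is adjacent to $a$ or $b$. By (H2) this holds for at most two such $v$, which contribute $O(\eta/m)$. The last terms of (5) sum to at most $k\cdot2/m^2\le2\eta$.

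Thus (6) is at most $O(\eta)$. If $a,b\in H$, they affect no $y_v(S)$, so all remainders vanish. They are also nonadjacent, so the first two terms of (6) vanish. In this case (6) is nonpositive. ∎

**Lemma 4.** For $a,b\notin H$ and $o,o'\in H$,
$$B=(1+O(\eta))\tau,\qquad|\partial_aB|=O(\eta\tau/k),\qquad|\partial_a\partial_bB|=O(\eta\tau/k^2),$$
$$\partial_oB=-(1+O(\eta))/k,\qquad|\partial_a\partial_oB|=O(\eta/k^2),\qquad\partial_o\partial_{o'}B\ge0 .$$
In particular, $0\le B\le1$.

*Proof.* The function $p_o$ is additive. By Lemma 1,
$$|\xi_o|=O(\eta k),\qquad|\partial_a\xi_o|=O(\eta),\qquad|\partial_a\partial_b\xi_o|\le2/m^2\le2\eta/k .$$
Since $\lambda=10/k^2$, it follows that $\lambda|\xi_o|=O(\eta/k)$ and
$$|\pi_o|=O(\eta),\qquad|\partial_a\pi_o|=O(\eta/k),\qquad|\partial_a\partial_b\pi_o|=O(\eta/k^2).\tag{7}$$

We next show that $\sum_o\pi_o(S)\ge0$. By (H2), $\sum_op_o(S)\le\eta K$. Let $\bar y_o$ be defined like $y_o(S)$, but without deleting the neighbors of $o$ from its list. By (H1), this longer list is the same for all $o\in H$. Hence (H3) gives $\sum_o\bar y_o\le k/4$. By Lemma 1,
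$$y_o(S)\le\bar y_o+\frac2m|S\cap N(o)|\le\bar y_o+2p_o(S).$$
Therefore $\sum_o\xi_o\ge k/4-4\eta K\ge k/5$. Also $\sum_o|\xi_o|=O(k)$. Using $1-e^{-u}\ge u-u^2$ for $|u|\le1$, we get
$$\sum_o\pi_o\ge(k-1)\lambda\Big(\frac k5-O(\eta/k)\cdot O(k)\Big)\ge0 .\tag{8}$$

Now $0\le1-\zeta_t=\frac{(k-t)(k+t-1)}{k(k-1)}\le2\tau$, so
$$\sum_{o\in H}\big|\mathbf 1[o\in T]-\zeta_t\big|=t(1-\zeta_t)+(k-t)\zeta_t\le3k\tau .$$
Together with (7), this proves the first line of the lemma. The second line follows from (7), (8) and the identities
$$\partial_oB=-\frac{1+\pi_o}{k}+\frac{2t}{k^2(k-1)}\sum_{v\in H}\pi_v,\qquad\partial_o\partial_{o'}B=\frac{2}{k^2(k-1)}\sum_{v\in H}\pi_v .$$
Finally, $B$ decreases from $1$ to $0$ as $T$ grows from $\emptyset$ to $H$. ∎

**Lemma 5.** The product $AB$ is nonnegative and nonincreasing, and $\partial_a\partial_b(AB)\ge0$. Unless both $a$ and $b$ lie in $H$, we also have $\partial_a\partial_b(AB)\ge AB/(2k^2)$.

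*Proof.* By Lemma 3, $\partial_aA=-(1+O(\eta))A/k$ for $a\notin H$, and $-O(\eta/k)A\le\partial_aA\le0$ for $a\in H$. Moreover,
$$\begin{aligned}\frac{\partial_a\partial_bA}{A}&=(1-e^{-\partial_ax})(1-e^{-\partial_bx})+e^{-\partial_ax-\partial_bx}\big(e^{-\partial_a\partial_bx}-1\big)\\&\ge(1-e^{-\partial_ax})(1-e^{-\partial_bx})-(\partial_a\partial_bx)^+ .\end{aligned}$$
This is at least $(1-O(\eta))/k^2$ if $a,b\notin H$. It is at least $-O(\eta/k^2)$ if exactly one of them is in $H$, and at least $0$ if both are.

Adding an element of $H$ increases neither of the nonnegative factors $A$ and $B$. For $a\notin H$, Lemma 4 gives
$$\partial_a(AB)=\partial_aA\cdot B(X+a)+A\,\partial_aB\le-(1-O(\eta))\tau A/k\le0 .$$

For the second differences, apply (5) with $F=A$ and $G=B$, and use Lemma 4.

- If $a,b\notin H$, the last term is at least $(1-O(\eta))\tau A/k^2$. The other three have absolute value $O(\eta\tau A/k^2)$.
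- If $a\notin H$ and $b\in H$, the second term is $(1+O(\eta))A/k^2$. Each of the other three is at least $-O(\eta A/k^2)$.
- If $a,b\in H$, all four terms are nonnegative.

In the first two cases the sum is at least $AB/(2k^2)$ for small $\eta$, because $B=(1+O(\eta))\tau$ and $B\le1$. ∎

**Completing the proof.** Both $\phi$ and $\Delta\phi$ are nonnegative and nondecreasing. Hence $Z$ is nonnegative and nonincreasing, and so is $ABZ$.

Apply (5) with $F=AB$ and $G=Z$. The two middle terms are nonnegative, so
$$\partial_a\partial_b(ABZ)\ge AB\,\partial_a\partial_bZ+\partial_a\partial_b(AB)\,Z(X+a+b).\tag{9}$$

Suppose first that $s\ge2k$. Since $\phi$ is affine from $2k$ on, $Z(X')=(1-\phi(|X'|))^+$ for all $X'\supseteq X$. This is a convex function of $|X'|$. So $\partial_a\partial_bZ\ge0$, and the right side of (9) is nonnegative.

Suppose now that $s<2k$. Then $Z\ge1/2$ on all four sets involved, and the positive part in its definition is inactive. According to whether zero, one or two of $a,b$ lie in $H$, the difference $\partial_a\partial_bZ$ equals
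$$-\Delta^2\phi(s)-t\,\Delta^3\phi(s),\qquad-\Delta^2\phi(s),\qquad\text{or}\qquad0 .$$
In the last case the right side of (9) is nonnegative. In the first two cases, the bounds on $\hat\phi''$ and $\hat\phi'''$ give $\partial_a\partial_bZ\ge-1/(10k^2)$. By Lemma 5, the right side of (9) is then at least $(1/4-1/10)AB/k^2\ge0$.

Hence $f=1-ABZ$ is monotone and submodular, with values in $[0,1]$. ∎

### A.2 Proof of Theorem 3

At the cost of $k$ extra queries, assume that the algorithm queries $S_j+v$ before adding $v$. We show that $nk/24000$ queries in total do not suffice.

Put $\beta=1-1/k$ and $\mu_j=\beta^j/k$ for all integers $j$. While the algorithm holds $S_j$, the first $\lfloor n/400\rfloor$ distinct elements $v\notin S_j$ for which it queries $S_j+v$ are *marked at step $j$*. Define
$$d_j(v)=\min\Big(\{\mu_{j-20}\}\cup\{\mu_{i+20}:\ i\le j,\ v\text{ is marked at step }i\}\Big).$$
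This is nonincreasing in $j$ and lies in $[\mu_{j+20},\mu_{j-20}]$. It is determined once $S_j+v$ has been queried.

Let $F_0=0$, and let $F_{j+1}=F_j+d_j(v)$, where $S_{j+1}=S_j+v$. The adversary answers $F_j$ for $S_j$, and $F_j+d_j(v)$ for $S_j+v$. After the execution, define
$$f(X)=\min_{0\le i\le k}\Big[F_i+\sum_{v\in X\setminus S_i}d_i(v)\Big].\tag{10}$$

**The function is valid.** It is monotone and has $f(\emptyset)=0$. The weights $\omega_i(v)=d_i(v)\mathbf 1[v\notin S_i]$ are nonincreasing in $i$. Thus, for $i\le j$,
$$\omega_i(X)+\omega_j(Y)\ge\omega_i(X\cap Y)+\omega_j(X\cup Y).$$
Applying this to the minimizing indices for $X$ and $Y$ proves submodularity.

**It agrees with the answers.** Let $X$ be $S_j$, or $S_j+v$ with $v\notin S_j$. The term $i=j$ of (10) is the answer. Terms with $i<j$ are no smaller, because the weights are nonincreasing. Terms with $i>j$ are clearly no smaller when $X=S_j$.

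For $X=S_j+v$ and $i>j$, the term equals the answer if $S_i=S_j+v$. Otherwise it is at least $F_j+2\mu_{j+21}$: it contains either two increments of $F$, or one increment and $d_{j+1}(v)$. For large $k$ we have $2\mu_{j+21}\ge\mu_{j-20}\ge d_j(v)$.

**The optimum is large.** We have $d_j(v)=\mu_{j-20}$ unless $v$ was marked in one of the steps $j-39,\dots,j$. These steps mark at most $n/10\le(n-k)/8$ elements. By Hoeffding's inequality and a union bound over $j$, some $k$-set $H\subseteq V\setminus S_k$ contains at most $k/4$ of these elements for every $j$.

Since $F_j\ge\beta^{20}(1-\beta^j)$ and $\beta^j\ge1/3$ for $0\le j\le k$,
$$\mathrm{OPT}\ge f(H)\ge\min_j\beta^{20}\Big(1+\tfrac34\beta^j(\beta^{-40}-1)\Big)\ge\beta^{20}\Big(1+\frac{10}k\Big).$$
Also $\mathrm{OPT}\le k\mu_{-20}=\beta^{-20}$. So the algorithm may be told in advance that $\mathrm{OPT}\in[1/2,2]$.

**The output is small.** At most $k/60$ steps contain more than $n/400$ queries. In every other step $j$, the added element is marked and gains $\mu_{j+20}$. Therefore
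$$f(S_k)\le\beta^{20}(1-\beta^k)+\frac k{60}(\mu_{-20}-\mu_{20})\le\beta^{20}\Big(1-\frac1e+\frac2k\Big).$$
The ratio is at most $(1-1/e+2/k)/(1+10/k)$, which is below $1-1/e-1/k$ for large $k$. Taking $k=\lfloor1/\epsilon\rfloor$ gives the last claim of the theorem. ∎
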